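# The Price of Learning Features in Distributionally Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In $d$-rectangular linear models, distributionally robust offline reinforcement learning (RL) has a sample complexity that does not depend on the number of states $S$, provided the features are given. In standard offline RL the features can also be learned from a class $\mathcal F$, at a cost of only $\log|\mathcal F|$. We show that this fails in robust RL, and we determine the true cost. For every finite class of full-rank simplex feature matrices, under an identifiability condition, the sample complexity is $O(1)$, $\Theta(S^{2/3})$ or $\Theta(S/\log S)$. A linear-algebraic criterion decides the case, and it is the same for total variation, KL and $\chi^2$ uncertainty. Two candidate feature maps can already force the nearly tabular rate. For arbitrary finite classes with anchors, under total variation, we give a contrastive algorithm and a matching lower bound. With $K$ trajectories, robustness multiplies the usual rate $\sqrt{\log|\mathcal F|/K}$ by $1+S/K$.

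## 1 Introduction

Robust offline RL seeks a policy that is learned from logged data and still performs well when the dynamics change. For large state spaces, the best understood model is the $d$-rectangular linear distributionally robust Markov decision process (DRMDP) [3, 4]. Each transition is a mixture of $d$ factor distributions, the features are the mixture weights, and an adversary perturbs each factor. Liu and Xu [1] and Wang, Shi and Chi [2] gave algorithms for this model whose guarantees do not involve the number of states $S$.

Liu and Xu suggested that function approximation is probably harder in robust than in standard offline RL. They also asked how the general function approximation of Chen and Jiang [10] carries over to DRMDPs. Their lower bound leaves the first point open, because its instances share one transition kernel and are hard only through reward noise.

The first step beyond fixed features is to learn them. In standard offline RL this is almost free: if a class $\mathcal F$ contains the true features, fitted Q-iteration pays only for $\log|\mathcal F|$ [10, 12]. This leads to our question.

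> *Can the features of a robust MDP be learned without paying for the size of the state space? If not, what is the exact price?*

Our contributions are the following.

- **A classification.** For every finite class of full-rank feature matrices, the sample complexity is $O(1)$, $\Theta(S^{2/3})$ or $\Theta(S/\log S)$, and an explicit criterion decides which (Theorem 5.2). The standard problem on the same data always needs $O(1)$ samples. Robust function approximation is therefore harder by an unbounded factor, even when the horizon, dimension, coverage and accuracy are all constant.

- **An algorithm.** Distributionally Robust Contrastive Value Iteration (DRCVI) learns features from pairs of transitions that reach the same next state. We prove an instance-dependent bound for it (Theorem 6.2). With uncertainty level $\rho$, horizon $H$, $R=\min\{H,1/\rho\}$ and $L=\log|\mathcal F|$, its worst-case suboptimality is
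$$\tilde O\Big(R^2\sqrt{L/K}+\rho R^2\min\big\{1,(1+S/K)\sqrt{L/K}\big\}\Big).$$

- **A matching lower bound.** The second term is necessary, simultaneously in $S,K,L,\rho$ and $H$ (Theorem 7.1).

| Setting | Features | Dependence on $S$ |
|---|---|---|
| Standard MDP [10, 12] | learned | none |
| $d$-rectangular DRMDP [1, 2] | given | none |
| $d$-rectangular DRMDP (this paper) | learned | none, $\Theta(S^{2/3})$ or $\Theta(S/\log S)$ |

The source of the difficulty is that any features that predict values suffice for standard RL. A robust backup is nonlinear in each factor, so it needs the true factorization. Two factorizations can predict the distribution of values equally well and still prescribe different actions. The learner must then use the identities of the next states, which is a problem in distribution testing.

**Notations.** $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$, and $[n]=\{1,\dots,n\}$. The vectors $\mathbf 1_i$, $\mathbf 1_I$ and $\mathbf 1$ are a unit vector, the indicator of a set $I$, and the all-ones vector. We write $a_+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. Scalar functions act on vectors coordinatewise. $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm, and $\lesssim$ hides absolute constants.

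## 2 Most Related Work

**DRMDPs with function approximation.** The offline analyses of $d$-rectangular models [1, 2, 4, 5] and of their regularized variant [6] assume known features. Hu et al. [7] let the adversary perturb features, but around a given nominal feature map. General function classes have been studied for $(s,a)$-rectangular sets and penalties [5, 8, 9], where the objective does not depend on a factorization. We know of no earlier upper or lower bound for $d$-rectangular DRMDPs with unknown features.

**Representation learning.** Low-rank MDPs can be learned from a class of models [11] or from a class of features alone [12]. We study the second setting. Our anchor conditions come from topic models [24] and their RL counterparts [13, 14]. Our algorithm uses the spectral contrastive loss of HaoChen et al. [15].

**Distribution testing.** The rate $S^{2/3}$ is that of closeness testing [16, 17], and $S/\log S$ is that of estimating an $\ell_1$ distance [20, 21]. The form $S^{2/3}L^{1/3}$ appears in high-confidence testing [19]. We use the algorithms of [17, 20] as black boxes. Our lower bounds adapt two known devices: hiding light elements among heavy ones [16, 18], and matching moments of size-biased priors [22].

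## 3 Problem Formulation

**DRMDPs with unknown features.** There are $H\ge2$ steps, state spaces $\mathcal S_h$ with at most $S$ elements, a finite action set $\mathcal A$, and known rewards $r_h\in[0,1]$. We write $x=(s,a)$.

**Assumption 3.1.** For each $h<H$, the learner is given a finite class $\mathcal F_h$ of maps $\mathcal S_h\times\mathcal A\to\Delta([d_h])$, with $d_h\le d$ and $\log|\mathcal F_h|\le L$. The nominal kernel is
$$P_h^0(\cdot|x)=\sum_i\phi_{h,i}(x)\mu_{h,i}$$
for an unknown $\phi_h\in\mathcal F_h$ and unknown factors $\mu_{h,i}\in\Delta(\mathcal S_{h+1})$.

**Robust Bellman equation.** Let $D$ be the total variation (TV), KL or $\chi^2$ divergence, and let $\rho\in(0,1)$. As in [1], at each $(h,x)$ the adversary may replace every factor by a distribution within divergence $\rho$ of it. Define
$$\sigma(\mu,V)=\inf_{D(\mu'\|\mu)\le\rho}\mathbb E_{\mu'}V,\qquad \mathcal T_hV(x)=r_h(x)+\sum_i\phi_{h,i}(x)\,\sigma(\mu_{h,i},V).$$
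The robust values of a Markov policy satisfy $Q_H^\pi=r_H$ and $Q_h^\pi=\mathcal T_hV_{h+1}^\pi$. The optimal values satisfy $Q_h^\star=\mathcal T_hV^\star_{h+1}$ [23]. For TV,
$$\sigma(\mu,V)=\min V+\int_{\min V}^\infty\big(\mu(V>t)-\rho\big)_+\,dt. \tag{1}$$
Indeed, no event can lose more than mass $\rho$, and moving the top mass $\rho$ to a minimizer of $V$ achieves this for all $t$ at once.

**Identifiability.** The objective depends on the factorization, so some identifiability condition is needed. We use a quantitative form of the anchor-state condition [14, 24].

**Assumption 3.2 (private states).** Each $\mu_{h,i}$ puts mass at least $\gamma$ on states to which the other factors at step $h$ give no mass.

Restricting to these states gives, for all $v$,
$$\Big\|\sum_iv_i\mu_{h,i}\Big\|_1\ge\gamma\|v\|_1. \tag{2}$$

**Offline dataset and the learning goal.** The data are $K$ independent trajectories of a Markov behavior policy under $P^0$. Let $\nu_h$ be the law of $x_h$ in the data. The goal is to make
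$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{s_1}\big[V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\big]$$
small, where $s_1$ has the same initial distribution as in the data.

## 4 Warmup: Features That Values Cannot Tell Apart

Consider one transition, four actions, and two candidate feature matrices whose rows are indexed by actions:
$$\Phi=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\\ \frac12&\frac12&0\end{pmatrix},\qquad \Psi=\begin{pmatrix}1&0&0\\0&1&0\\ \frac12&\frac12&0\\0&0&1\end{pmatrix}.$$
Next states have value $0$ or $1$, and the three factors reach value $1$ with probabilities $0,1,\frac12$. Under both candidates the four actions succeed with probabilities $0,1,\frac12,\frac12$. No regression on a function of the next value can separate them.

Now take TV uncertainty with $\rho\le\frac12$. Under $\Phi$, actions 3 and 4 have robust values $\frac12-\rho$ and $\frac12-\frac\rho2$. Under $\Psi$ these values are swapped. To rank the two actions, the learner must find out which one has the same next-state distribution as a fair mixture of actions 1 and 2.

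## 5 The Three Regimes of Robust Representation Learning

To vary $S$ with the class held fixed, let $\mathcal Z$ be a finite set of descriptors. Let $\mathcal F$ be any finite set of row-stochastic $|\mathcal Z|\times d$ matrices of rank $d$.

An *instance over $\mathcal F$* is a DRMDP with known maps $z_h:\mathcal S_h\times\mathcal A\to\mathcal Z$ such that, for each $h<H$:

- $\phi_h(x)$ is row $z_h(x)$ of an unknown $\Phi_h\in\mathcal F$;
- every descriptor has probability at least $\kappa$ under $\nu_h$;
- Assumption 3.2 holds.

Let $K_{\mathcal F}(S)$ be the least $K$ for which some algorithm achieves $\mathrm{SubOpt}\le\varepsilon$ with probability at least $2/3$ on every such instance.

**Definition 5.1.** For $\Phi,\Psi\in\mathcal F$, let
$$W=\{(u,v)\in\mathbb R^{2d}:\Phi u=\Psi v\}.$$
Two of the $2d$ coordinates lie in the same *block* if they are equal in every element of $W$. The pair is *compatible* if the indicator vector of every block belongs to $W$.

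In words, a compatible pair can be merged, by adding columns, into one coarser feature map that explains every function both candidates can represent.

**Theorem 5.2.** Fix $\mathcal F$, $H\ge2$, $\rho\in(0,1)$ and $D\in\{\mathrm{TV},\mathrm{KL},\chi^2\}$. There is $c_0>0$ such that the following holds as $S\to\infty$, for all fixed $\varepsilon,\kappa,\gamma\in(0,c_0]$.

1. If all pairs in $\mathcal F$ are compatible, then $K_{\mathcal F}(S)=O(1)$.
2. If some pair is incompatible, but no incompatible pair has equal column spaces, then $K_{\mathcal F}(S)=\Theta(S^{2/3})$.
3. If some incompatible pair has equal column spaces, then $K_{\mathcal F}(S)=\Theta(S/\log S)$.

In all three cases, $O(1)$ trajectories suffice for the standard problem and for the $(s,a)$-rectangular robust problem.

**Remark 5.3.** All three cases occur. For one-hot features, $W$ is defined by equations $u_i=v_j$, so hard state aggregation always falls in case 1. The pair in Section 4 falls in case 2. The $2\times2$ identity together with $\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$ falls in case 3. In that example, one unknown bit about the features raises the cost from a constant to nearly linear in $S$.

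**Remark 5.4.** The functions $r_h+\psi^\top w$, with $\psi\in\mathcal F_h$, form a class that is closed under both the standard and the robust Bellman operator. Thus completeness and coverage, which suffice in standard offline RL [10], do not suffice for $d$-rectangular DRMDPs.

## 6 Distributionally Robust Contrastive Value Iteration

The constants in Theorem 5.2 depend on $\mathcal F$. We now drop the descriptors and give bounds that are uniform over classes. In this section and the next, $D$ is TV.

**Assumption 6.1.**

- (a) *Fail state* [8]. A known state $s_\dagger$ belongs to every $\mathcal S_h$, has zero reward, and is absorbing under $P^0$.
- (b) *Concentrability* [10]. Under $P^0$ and any policy, the law of $x_h$ is at most $C\nu_h$.
- (c) *Anchor pairs* [13]. $\nu_h(\phi_h=\mathbf 1_i)\ge\kappa$ for all $h<H$ and $i\in[d_h]$.

Let $R_h=\sum_{k=0}^{H-h}(1-\rho)^k\le R=\min\{H,1/\rho\}$. By (1), robust values at step $h$ lie in $[0,R_h]$. This is the range shrinkage of [1].

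> **Algorithm 1 (DRCVI).** Let $K=3n$ with $n\ge2$. Set $\hat Q_H=r_H$. Throughout, $\hat\pi_h$ is greedy for $\hat Q_h$ and $\hat V_h=\max_a\hat Q_h(\cdot,a)$. For $h=H-1,\dots,1$, write $x^\tau=x_h^\tau$ and $y^\tau=s_{h+1}^\tau$, and do the following.
>
> 1. Discard $\psi\in\mathcal F_h$ if, for some $j$, fewer than $3\kappa K/4$ samples have $\psi(x^\tau)=\mathbf 1_j$. If this would discard every candidate, keep them all.
> 2. For each state $y$, split the indices $\tau\le n$ with $y^\tau=y$ into consecutive pairs, leaving out at most one. Let $\mathcal M$ be the set of all these pairs.
> 3. Let $E_l=\{\hat V_{h+1}>lR_{h+1}/K\}$ for $l\in[K]$, and write $k(x,x')=\psi(x)^\top B\psi(x')$. Over the remaining $\psi$, $B\in[0,1]^{d_h\times d_h}$ and $v_l\in[0,1]^{d_h}$, find a minimizer $(\hat\phi_h,\hat B,(\hat v_l))$ of
> $$\underbrace{\frac1n\sum_{\tau\le n}k(x^{n+\tau},x^{2n+\tau})^2-\frac{2\kappa^2}n\sum_{(\tau,\tau')\in\mathcal M}k(x^\tau,x^{\tau'})}_{\text{contrastive loss}}+\frac1K\sum_{l\le K}\underbrace{\frac1n\sum_{\tau\le n}\big(\psi(x^\tau)^\top v_l-\mathbb 1\{y^\tau\in E_l\}\big)^2}_{\text{regression loss}}.$$
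> 4. Round $\frac{R_{h+1}}K\sum_l(\hat v_l-\rho)_+$ down to multiples of $R/K$, giving $\hat w_h$. Set $\hat Q_h=r_h+\hat\phi_h^\top\hat w_h$, except that $\hat Q_h(s_\dagger,\cdot)=0$.

Each step makes one empirical risk minimization over the class. For fixed $\psi$ the problem is a convex quadratic program, and the state space is never enumerated.

Let $\bar p_h$ be the law of $s_{h+1}$ in the data, and let $\mu_h(y)=(\mu_{h,i}(y))_i$. Our instance-dependent quantity is
$$\lambda=\min_{h<H}\lambda_{\min}\Big(\sum_y\frac{\mu_h(y)\mu_h(y)^\top}{\bar p_h(y)+1/K}\Big).$$
It measures how well the factors are separated on states that are likely to be seen twice.

**Theorem 6.2.** Suppose Assumptions 3.1 and 6.1 hold, and let $\iota=L+d^2\log(dKH/\delta)$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\lesssim\sqrt C\,R^2\left[\frac1\kappa\sqrt{\frac\iota K}+\rho\min\Big\{1,\frac1{\kappa^5\lambda}\sqrt{\frac\iota K}\Big\}\right].$$

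**Corollary 6.3.** If (2) also holds, then $\lambda\ge\gamma^2/(1+S/K)$. Hence, for fixed $d,C,\kappa,\gamma$ and $L\ge\log2$,
$$\mathrm{SubOpt}(\hat\pi)=\tilde O\Big(R^2\sqrt{L/K}+\rho R^2\min\big\{1,(1+S/K)\sqrt{L/K}\big\}\Big).$$

The first term is the usual error of fitted Q-iteration. The second is the price of finding the true factorization, and it vanishes as $\rho\to0$.

## 7 Information-Theoretic Lower Bound

**Theorem 7.1.** Let $H\ge2$, $\rho\in(0,\frac14]$, $S\ge10$, $1\le m\le S/2$ and $K\ge1$. There are classes with $|\mathcal F_h|\le2^m$ and $d=5$, and a family of instances satisfying Assumptions 3.1, 3.2 and 6.1 with $C=4$, $\kappa=\frac1{36}$ and $\gamma=\frac15$, such that
$$\inf_{\hat\pi}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{SubOpt}(\hat\pi)\gtrsim\rho R^2\min\big\{1,(1+S/K)\sqrt{m/K}\big\}.$$

This matches the second term of Corollary 6.3. For fixed $\rho\le\frac14$ and $H$, small $\varepsilon$ and $L\lesssim S$, the minimax sample complexity over anchored classes is therefore
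$$\tilde\Theta\Big(\frac L{\varepsilon^2}+S^{2/3}\Big(\frac L{\varepsilon^2}\Big)^{1/3}\Big).$$

**Challenges in the construction of hard instances.** One cannot simply place $m$ independent testing problems side by side, because that would make $d$ grow with $m$. In our instances all $m$ decisions at a step share the same three unknown factors, so data from one decision help with the others. We show that each decision remains hard even when the answers to all the others are revealed.

## 8 Conclusions

Learning features costs $\log|\mathcal F|$ in standard offline RL, but it can cost almost $S$ in $d$-rectangular robust RL. We classified the dependence on $S$ for every finite class of full-rank feature matrices, and we found the minimax rate for anchored classes. We did not optimize the dependence on $d,C,\kappa,\gamma$, nor the horizon dependence of the first term in Corollary 6.3. Whether single-policy coverage can replace Assumption 6.1(b) remains open.

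## Appendix A Proof of the Upper Bounds in Theorem 5.2

We use two published results about unknown distributions $p,q$ on $S$ points. Fix $\alpha>0$.

- **(T1)** [17] $O_\alpha(S^{2/3})$ samples from each suffice to distinguish $p=q$ from $\|p-q\|_1\ge\alpha$.
- **(T2)** [20, 21] $O_\alpha(S/\log S)$ samples from each suffice to estimate $\|p-q\|_1$ within $\alpha$.

Both succeed with probability at least $2/3$, and repetition raises this to any fixed level below one.

Split the trajectories into $2H$ equal groups, two for each step. Fix a step, with true matrix $\Phi$ and factors $\mu_i$. For large $K$, with high probability, each of its groups supplies at least $\kappa K/(4H)$ independent samples from every $P_z=\sum_i\Phi_{zi}\mu_i$.

The operators $\mathcal T_h$ are nonexpansive in the sup norm. It therefore suffices to estimate $\mathcal T_hV$ within $\varepsilon/(2H)$ in the sup norm, for a known $V$ with values in $[0,H]$ that is independent of these two groups. Backward induction and the greedy policy then give $\mathrm{SubOpt}\le\varepsilon$.

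**Step 1: continuity of $\sigma$.** We claim that, uniformly in $S$ and $V$,
$$\sup_t|\mu(V>t)-\mu'(V>t)|\le\eta\quad\Longrightarrow\quad|\sigma(\mu,V)-\sigma(\mu',V)|=o(1)\ \text{ as }\eta\to0. \tag{3}$$
For TV this follows from (1).

For KL and $\chi^2$, let $f(x)=x\log x-x+1$ or $f(x)=(x-1)^2$. Let $X$ be any random variable distributed as $V$ is under $\mu$. By the conditional Jensen inequality,
$$\sigma(\mu,V)=\inf\{\mathbb E[ZX]:Z\ge0,\ \mathbb EZ=1,\ \mathbb Ef(Z)\le\rho\}.$$
The quantile coupling gives $\mathbb E|X-X'|\le H\eta$. So for every feasible $Z$ and every $M>1$,
$$\mathbb E[Z|X-X'|]\le MH\eta+H\rho\sup_{x>M}x/f(x).$$
Taking $M=\eta^{-1/2}$ proves (3).

By the Dvoretzky–Kiefer–Wolfowitz inequality, a constant number of samples gives, with high probability,
$$\max_{z,t}|\hat P_z(V>t)-P_z(V>t)|\le\eta, \tag{4}$$
where $\hat P_z$ is the empirical distribution. The standard and $(s,a)$-rectangular backups are $\mathbb E_{P_z}V$ and $\sigma(P_z,V)$. Thus (3) and (4) prove the last sentence of the theorem.

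**Step 2: removing incompatible candidates.** For each incompatible pair $\Psi,\Psi'$, we build a test that selects the true matrix whenever it is one of the two.

*Different column spaces.* Choose $w$ with $w^\top\Psi=0\ne w^\top\Psi'$. Since $\Psi\mathbf 1=\mathbf 1$, the entries of $w$ sum to zero. Hence $\sum_zw_zP_z$ is a fixed multiple of the difference of two mixtures of the $P_z$, and we can sample from both mixtures. This signed measure vanishes if $\Psi$ is true. By (2), its norm is at least $\gamma\|\Psi'^\top w\|_1$ if $\Psi'$ is true. Apply (T1).

*Equal column spaces.* Write $\Psi'=\Psi A$, where $A$ is invertible and $A\mathbf 1=\mathbf 1$. If $A$ and $A^{-1}$ were both nonnegative, then $A$ would be a permutation and the pair would be compatible. After swapping names if necessary, some $A_{ij}<0$.

Choose $w$ with $w^\top\Psi=\mathbf 1_i^\top$, and let $M=\sum_zw_zP_z$, which has total mass one. If $\Psi$ is true, then $\|M\|_1=1$. If $\Psi'$ is true, then $M=\sum_kA_{ik}\mu_k$, and the private states of factor $j$ give $\|M\|_1\ge1+2\gamma|A_{ij}|$. Add a dummy state $\perp$. Then $M-\delta_\perp$ is a fixed multiple of the difference of two distributions we can sample from, and its norm is $\|M\|_1+1$. Apply (T2).

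Run all the tests on the first group, and keep the candidates that never lose. With high probability $\Phi$ survives and every survivor is compatible with it. The cost is zero, $O(S^{2/3})$ and $O(S/\log S)$ in the three cases.

**Step 3: estimating the backup.** Using the second group, choose a survivor $\Psi$ and distributions $\hat\mu_j$ that minimize
$$\max_{z,t}\Big|\sum_j\Psi_{zj}\hat\mu_j(V>t)-\hat P_z(V>t)\Big|.$$
Fix $t$, and let $u_i=\mu_i(V>t)$ and $v_j=\hat\mu_j(V>t)$. The true model is feasible, so (4) gives $\|\Phi u-\Psi v\|_\infty\le2\eta$.

Consider a block with coordinates $I$ on the side of $\Phi$ and $J$ on the side of $\Psi$. For $i\in I$ and $j\in J$, the linear functional $u_i-v_j$ vanishes on $W$. It is therefore bounded by $c_{\mathcal F}\|\Phi u-\Psi v\|_\infty$ for a constant $c_{\mathcal F}$. By (3), $\sigma(\mu_i,V)-\sigma(\hat\mu_j,V)=o(1)$.

Compatibility gives $\sum_{i\in I}\Phi_{zi}=\sum_{j\in J}\Psi_{zj}$ for every $z$. Summing over blocks shows that $\sum_j\Psi_{zj}\sigma(\hat\mu_j,V)$ is within $o(1)$ of $\sum_i\Phi_{zi}\sigma(\mu_i,V)$. A small constant $\eta$ completes the proof. ∎

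## Appendix B Proof of Theorem 6.2 and Corollary 6.3

**Step 1: suboptimality decomposition.** We adapt the decomposition of [1]. By induction, $0\le\hat V_h\le R_h$ and $\hat V_h(s_\dagger)=0$. Let $\zeta_h=\hat Q_h-\mathcal T_h\hat V_{h+1}$, which vanishes at $s_\dagger$.

If $V\ge0$ vanishes at $s_\dagger$, it has a worst-case kernel of the form $\tilde P+\rho\delta_{s_\dagger}$, where $\tilde P\le P_h^0$ has mass $1-\rho$. Hence $\mathcal T_hV'-\mathcal T_hV\le\tilde P(V'-V)$ whenever $V'(s_\dagger)=0$. For suitable kernels $\tilde P,\tilde P'$ of this type,
$$V_h^\star-\hat V_h\le\big[\tilde P(V_{h+1}^\star-\hat V_{h+1})-\zeta_h\big](\cdot,\pi_h^\star),\qquad \hat V_h-V_h^{\hat\pi}\le\big[\tilde P'(\hat V_{h+1}-V_{h+1}^{\hat\pi})+\zeta_h\big](\cdot,\hat\pi_h).$$
Unrolling these recursions produces measures on $x_h$ that have mass $(1-\rho)^{h-1}$ and are at most $C\nu_h$. By Cauchy–Schwarz,
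$$\mathrm{SubOpt}(\hat\pi)\le2\sqrt C\sum_{h<H}(1-\rho)^{(h-1)/2}\|\zeta_h\|_{\nu_h}\le4\sqrt C\,R\max_h\|\zeta_h\|_{\nu_h}. \tag{5}$$

**Step 2: concentration.** Fix $h$ and drop it from the notation. Let $\epsilon_0=c\sqrt{\iota/K}$ for a large absolute constant $c$. We may assume $\epsilon_0\le\kappa/4$, since otherwise the theorem follows from $\mathrm{SubOpt}\le R$. Each of the following four statements holds with probability at least $1-\delta/(4H)$.

*(a) Pruning.* By Hoeffding's inequality, the true $\phi$ is kept, and every kept $\psi$ has $\nu(\psi=\mathbf 1_j)\ge\kappa/2$ for all $j$.

*(b) Contrastive loss.* Let $\ell(y)=\mu(y)/\bar p(y)$. Its entries lie in $[0,1/\kappa]$, because $\bar p\ge\kappa\mu_i$. Condition on $y^1,\dots,y^n$. Then $\mathcal M$ is fixed, and $x^1,\dots,x^n$ are independent with densities $\phi(x)^\top\ell(y^\tau)$ with respect to $\nu$. Define
$$B^\star=\frac{\kappa^2}n\sum_{(\tau,\tau')\in\mathcal M}\ell(y^\tau)\ell(y^\tau)^\top,\qquad k^\star(x,x')=\phi(x)^\top B^\star\phi(x').$$
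The entries of $B^\star$ lie in $[0,1]$. For every function $f$, the conditional mean of $\frac{\kappa^2}n\sum_{\mathcal M}f(x^\tau,x^{\tau'})$ is $\langle f,k^\star\rangle_{\nu\otimes\nu}$.

So the excess contrastive loss of a fixed $k$ over $k^\star$ has mean $\|k-k^\star\|^2_{\nu\otimes\nu}$. It is a sum of independent terms bounded by $2/n$, with total variance at most $\frac8n\|k-k^\star\|_{\nu\otimes\nu}^2$. Apply Bernstein's inequality with a union bound over $\psi$ and over a grid of mesh $1/K$ for $B$. Rounding $B$ changes $k$ by at most $1/K$. Thus, for all $(\psi,B)$, the excess is at least $\frac12\|k-k^\star\|_{\nu\otimes\nu}^2-\epsilon_0^2/4$.

*(c) Regression loss.* Because $\hat w_{h+1}$ is rounded, every $E_l$ lies in a deterministic family of at most $e^L(K+1)^{d+1}$ sets. For a fixed set $E$, the conditional mean of $\mathbb 1\{y\in E\}$ given $x$ is $\phi(x)^\top\mu(E)$. The excess squared loss of one sample is bounded by one, and its variance is at most four times its mean. The same Bernstein argument shows that, for all $\psi$, $v$ and $E$ in the family, the excess regression loss over $(\phi,\mu(E))$ is at least $\frac12\|\psi^\top v-\phi^\top\mu(E)\|_\nu^2-\epsilon_0^2/4$.

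*(d) The matrix $B^\star$.* Changing one $y^\tau$ removes at most one term of $B^\star$ and adds at most one, so it changes each entry by at most $1/n$. McDiarmid's inequality gives $\|B^\star-\mathbb EB^\star\|_{\rm op}\le\epsilon_0$.

Let $\hat k$ be the fitted kernel and $e_l=\|\hat\phi^\top\hat v_l-\phi^\top\mu(E_l)\|_\nu$. Comparing the minimizer with $(\phi,B^\star,(\mu(E_l))_l)$ gives
$$\|\hat k-k^\star\|_{\nu\otimes\nu}^2+\frac1K\sum_le_l^2\le\epsilon_0^2. \tag{6}$$

**Step 3: counting collisions.** For $N\sim\mathrm{Bin}(n,p)$,
$$\mathbb E\lfloor N/2\rfloor\ge\frac12\mathbb E(N-1)_+=\frac p2\sum_{j=0}^{n-1}\big(1-(1-p)^j\big)\ge\frac{n(n-1)p^2}{4(1+np)},$$
where we used $(1-p)^j\le1/(1+jp)$. Therefore
$$\mathbb EB^\star\succeq\frac{\kappa^2(n-1)}{4n}\sum_y\frac{\mu(y)\mu(y)^\top}{\bar p(y)+1/n}\succeq\frac{\kappa^2\lambda}{24}I.$$

**Step 4: recovering the features.** Relabeling the coordinates of $\hat\phi$, together with those of $\hat B$ and $\hat v_l$, does not change $\hat Q$. We claim that after a relabeling,
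$$\Gamma:=\big(\mathbb E_\nu\|\phi-\hat\phi\|_1^2\big)^{1/2}\lesssim\frac{\epsilon_0}{\kappa^4\lambda}. \tag{7}$$
Since $\Gamma\le2$, we may assume $\epsilon_0\le\kappa^2\lambda/48$. Then $B^\star\succeq\frac{\kappa^2\lambda}{48}I$.

Let $\nu^i=\nu(\cdot\mid\phi=\mathbf 1_i)$, so that $\sum_i\nu^i\le\nu/\kappa$. Averaging $k^\star-\hat k$ over $x'\sim\nu^i$ gives coordinate $i$ of $B^\star\phi(x)-\hat A\hat\phi(x)$, for some matrix $\hat A$. By Jensen's inequality and (6), this vector has mean squared norm at most $\epsilon_0^2/\kappa$. With $A=(B^\star)^{-1}\hat A$,
$$\big(\mathbb E_\nu\|\phi-A\hat\phi\|_2^2\big)^{1/2}\le\eta:=\frac{48\epsilon_0}{\kappa^{5/2}\lambda}.$$

Let $G$ be the matrix with columns $G_j=\mathbb E_\nu[\phi\mid\hat\phi=\mathbf 1_j]$, which lie in the simplex. By (a), $\|G_j-A\mathbf 1_j\|_2\le\eta\sqrt{2/\kappa}$. Setting $\theta=3\eta/\kappa$, we get
$$\big(\mathbb E_\nu\|\phi-G\hat\phi\|_2^2\big)^{1/2}\le\theta\sqrt\kappa.$$
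Averaging over $\nu^i$ shows that $\mathbf 1_i$ is within $\theta$ of a convex combination of the columns of $G$. So some column has $i$-th entry at least $1-\theta$.

If $\theta<\frac12$, these columns are distinct for distinct $i$. We relabel so that $\|G_i-\mathbf 1_i\|_1\le2\theta$ for all $i$, which gives $\Gamma\le(\sqrt{d_h}+2)\theta$. If $\theta\ge\frac12$, then $\Gamma\le2\le4\theta$. Since $d_h\le1/\kappa$, (7) follows.

**Step 5: bounding the Bellman error.** Fix $l$ and write $p=\mu(E_l)$, $v=\hat v_l$. Averaging over $\nu^i$ and using $v\ge0$,
$$p_i\ge\mathbb E_{\nu^i}[\hat\phi_i]\,(v_i\wedge\rho)-\frac{e_l}{\sqrt\kappa}\ge v_i\wedge\rho-\frac{\rho\Gamma+e_l}{\sqrt\kappa}.$$
The right side is at most $\rho$, so it also bounds $p_i\wedge\rho$ from below. The same argument on $\{\hat\phi=\mathbf 1_i\}$ gives the reverse bound, with $\kappa/2$ in place of $\kappa$. Hence
$$\|\phi^\top(p\wedge\rho)-\hat\phi^\top(v\wedge\rho)\|_\nu\le\min\big\{\rho,\ 3(\rho\Gamma+e_l)/\sqrt\kappa\big\}.$$
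Since $(a-\rho)_+=a-a\wedge\rho$,
$$\|\phi^\top(p-\rho)_+-\hat\phi^\top(v-\rho)_+\|_\nu\le4e_l/\sqrt\kappa+\rho\min\{1,3\Gamma/\sqrt\kappa\}.$$
The integrand in (1) is monotone, so its Riemann sum errs by at most $R/K$. Rounding costs another $R/K$. Averaging over $l$ and using (6),
$$\|\zeta_h\|_{\nu_h}\le R\Big(\frac2K+\frac{4\epsilon_0}{\sqrt\kappa}+\rho\min\Big\{1,\frac{3\Gamma}{\sqrt\kappa}\Big\}\Big).$$
Together with (5) and (7), this proves Theorem 6.2.

For Corollary 6.3, Cauchy–Schwarz and (2) give
$$\gamma^2\|v\|_2^2\le\Big(\sum_y|v^\top\mu(y)|\Big)^2\le\Big(1+\frac SK\Big)\sum_y\frac{(v^\top\mu(y))^2}{\bar p(y)+1/K}.\qquad∎$$

## Appendix C Proof of the Information-Theoretic Lower Bounds

### C.1 Hidden labels

For $\omega=(w,u)\in\Delta([N])\times[-1,1]^N$, define
$$q_\omega^t(y,b)=w_y(1+tbu_y)/2,\qquad(y,b)\in[N]\times\{\pm1\}.$$
We use three elementary facts.

- $q_\omega^t$ is affine in $t$, and it is a distribution when $|t|\,\|u\|_\infty\le1$.
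- For known $t\in[-1,1]$, a sample of $q^1_\omega$ becomes a sample of $q_\omega^t$ if we flip $b$ with probability $(1-t)/2$.
- Each of $q_\omega^{1}$ and $q_\omega^{-1}$ puts mass $\mathrm{pm}(\omega):=\sum_{y:|u_y|=1}w_y$ where the other puts none.

The next two lemmas are proved in Appendix D. All sample laws in them are averaged over the prior on $\omega$.

**Lemma C.1.** Let $\eta\in(0,1)$, $M=10/\eta$ and $1\le K\le N/(4M)$. There is a prior with $\mathrm{pm}(\omega)\ge\frac15$ almost surely and the following property for every $\theta\in[0,1]$. Let $\mathbb Q_t$ be the law of $K$ triples $(J,y,b)$ that are independent given $\omega$, where $J\sim\mathrm{Ber}(\theta)$ and $(y,b)$ has law $q_\omega^1$ if $J=0$ and $q_\omega^t$ if $J=1$. Then, for $|t|,|t'|\le\xi\le1$,
$$\mathrm{TV}(\mathbb Q_t,\mathbb Q_{t'})\le\eta+4M^{3/2}\xi\sqrt{\theta K^3}/N.$$

**Lemma C.2.** Fix $u_0\in[0,1]$ and $\eta\in(0,1)$. There are $c,\gamma_0>0$ such that, for all large $N$, there are priors $\Pi_0,\Pi_1$ with the following properties.

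- $\|u\|_\infty\le u_0$ under $\Pi_0$, and $\mathrm{pm}(\omega)\ge\gamma_0$ under $\Pi_1$.
- The two laws of $K$ samples from $q^1_\omega$ are within TV distance $\eta$, provided that $K\le cN^{2/3}$ if $u_0=0$, or $K\le cN/\log N$ if $u_0>0$.

### C.2 Proof of the lower bounds in Theorem 5.2

Fix an incompatible pair $\Phi,\Psi$. In case 3, choose it with equal column spaces.

**Step 1: a decision on which the candidates disagree.** Let $V$ be the indicator of a proper subset of states with $\mu$-mass $p$. By the formulas in Step 1 of Appendix A, $\sigma(\mu,V)=g(p)$ depends only on $p$. The adversary can empty the subset exactly when $p\le p_\star$, where $p_\star$ equals $\rho$, $1-e^{-\rho}$ and $\rho/(1+\rho)$ for TV, KL and $\chi^2$ respectively. Thus $g=0$ on $[0,p_\star]$ and $g>0$ on $(p_\star,1]$.

We claim that some $(p,p')\in W\cap(0,1)^{2d}$ makes the vector $\Phi g(p)-\Psi g(p')$ nonconstant.

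Suppose not. Let $W'$ be the subspace of pairs $(u,v)$ for which $\Phi u-\Psi v$ is constant. A generic $w\in W$ has exactly the blocks as its level sets, with values $c_1>\dots>c_k$. Since $\mathbf 1\in W$, the vectors $p_\star\mathbf 1+\delta(w-c_l\mathbf 1)$ lie in $W\cap(0,1)^{2d}$ for small $\delta>0$.

Applying $g$ to the $l$-th such vector gives an element of $W'$ that is constant on blocks, positive on the first $l-1$ blocks, and zero on the rest. These elements and $\mathbf 1$ span all block indicators. So each block $(I,J)$ satisfies $\Phi\mathbf 1_I-\Psi\mathbf 1_J=c\mathbf 1$ for some $c$.

If $J$ were empty, injectivity of $\Phi$ would give $I=[d]$. Then $u$ would be constant for every $(u,v)\in W$. Injectivity of $\Psi$ would make $v$ the same constant, so $J=[d]$, a contradiction. By symmetry, $I$ and $J$ are both nonempty.

The vector $(\mathbf 1_I,\mathbf 1_J+c\mathbf 1)$ lies in $W$, so it is constant on the block. This forces $c=0$. Hence the pair is compatible, a contradiction, and the claim follows.

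**Step 2: construction of hard instances.** Take $(p,p')$ from the claim, and $\beta>0$ such that all its entries are at most $1-\beta$. Let $\mathcal A=\mathcal Z$ and $z_h(s,a)=a$, and let the behavior policy be uniform. There is one initial state.

The second layer consists of a good state, a bad state, and one *bank* $[N]\times\{\pm1\}$ for each of the $2d$ columns $f$ of $\Phi$ and $\Psi$. Here $N=\lfloor(S-2)/(4d)\rfloor$. Action $z$ leads:

- to the good state with probability $(\Phi p)_z=(\Psi p')_z$;
- to bank $f$ with probability $\beta/(2d)$, with a label drawn from $q_{\omega_f}^{2f(z)-1}$;
- to the bad state otherwise.

The first reward is $r_1(z)=1-\frac12(\Phi g(p)+\Psi g(p'))_z$. The good state has reward one, and all other rewards are zero. Later transitions use $\Phi$ with distinct point masses as factors.

In case 2, set $u_0=0$. In case 3, every vector $2f-\mathbf 1$ can be written as $\Phi a$ and as $\Psi a'$. Choose $u_0\in(0,1]$ so that all these coefficients are at most $1/u_0$ in absolute value. Apply Lemma C.2 with $\eta=1/(8d)$.

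In the *$\Phi$-world*, the banks of $\Phi$ draw $\omega_f\sim\Pi_1$ and the banks of $\Psi$ draw $\omega_f\sim\Pi_0$, independently. The *$\Psi$-world* reverses the roles.

We check that the $\Phi$-world has features $\Phi$. Let factor $k$ reach the good state with probability $p_k$, bank $f$ with probability $\beta/(2d)$ and label law $q_{\omega_f}^{a_k}$, and the bad state otherwise. The vector $a$ depends on the bank:

- For column $i$ of $\Phi$, take $a=2\mathbf 1_i-\mathbf 1$.
- For a column $f$ of $\Psi$, take $a=0$ in case 2, where $q^t_{\omega_f}$ does not depend on $t$. In case 3, take the solution of $\Phi a=2f-\mathbf 1$.

These factors are distributions, and they reproduce the kernel because $q^t_\omega$ is affine in $t$. Factor $i$ has private mass at least $\beta\gamma_0/(2d)$ in the bank of column $i$. So these are instances over $\mathcal F$ when $c_0$ is small. The $\Psi$-world is symmetric.

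**Step 3: reduction to testing.** Given $K$ samples from each $q^1_{\omega_f}$, one can generate the dataset by a procedure that is the same in both worlds. So the two dataset laws are within TV distance $2d\eta=\frac14$ whenever $K$ satisfies the bound in Lemma C.2.

Let $\Lambda=\Phi g(p)-\Psi g(p')$. The robust action values in the two worlds are $1+\Lambda/2$ and $1-\Lambda/2$. The two suboptimalities of any policy therefore sum to $(\max\Lambda-\min\Lambda)/2>0$. For small $\varepsilon$, no policy is $\varepsilon$-optimal in both worlds. The two success probabilities then sum to at most $\frac54<\frac43$, so one of them is below $\frac23$. ∎

### C.3 Proof of Theorem 7.1

**Step 1: construction of hard instances.** Let $T=\lceil R/4\rceil$ and $N=\lfloor(S-2)/6\rfloor$. Then $2T\le H$, $H-2T+1\ge H/4$ and $\rho(T-1)\le\frac14$.

An instance is indexed by signs $\chi_{\ell j}\in\{\pm1\}$ and label parameters $\omega_\ell$ with $\mathrm{pm}(\omega_\ell)\ge\frac15$, for $\ell\in[T]$ and $j\in[m]$. A number $\xi\in(0,1]$ is chosen in Step 3. The actions are $\pm1$, and the behavior policy is uniform.

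Every layer contains $s_\dagger$ and an absorbing goal state $s_\star$ with reward one. Layer $2\ell-1$ also contains *live* states $o_1,\dots,o_m,o_1',o_2',o_3'$. Let $\alpha$ put mass $\frac1{2m}$ on each $o_j$ and $\frac16$ on each $o_i'$. The initial distribution is $\frac13(\alpha+\delta_{s_\star}+\delta_{s_\dagger})$.

Layer $2\ell$ also contains all triples consisting of a label $(y,b)$ and a tag in $\{1,2,3\}$. With $\beta_1=\delta_1$, $\beta_2=(1-2\rho)\delta_2+2\rho\delta_3$ and $\bar\beta=(\beta_1+\beta_2)/2$, the factors at step $2\ell-1$ are
$$q^1_{\omega_\ell}\otimes\beta_1,\qquad q^1_{\omega_\ell}\otimes\beta_2,\qquad q^{-1}_{\omega_\ell}\otimes\bar\beta,\qquad\delta_{s_\star},\qquad\delta_{s_\dagger}.$$
The states $o_1',o_2',o_3',s_\star,s_\dagger$ have features $\mathbf 1_1,\dots,\mathbf 1_5$ under both actions. The remaining features are
$$\phi(o_j,a)=\frac{1+t}4(\mathbf 1_1+\mathbf 1_2)+\frac{1-t}2\mathbf 1_3,\qquad t=a\chi_{\ell j}\xi.$$
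So the next state from $(o_j,a)$ has law $q^t_{\omega_\ell}\otimes\bar\beta$. The class $\mathcal F_{2\ell-1}$ consists of the $2^m$ choices of signs.

A state with tag 3 has reward one and moves to $s_\star$. States with tag 1 or 2 are live. They move according to $\alpha$ if $\ell<T$, and to $s_\dagger$ if $\ell=T$. Live states have zero reward. All transitions other than those at steps $1,3,\dots,2T-1$ use known one-hot features, with one coordinate for each distinct next-state law.

Assumption 3.2 holds with $\gamma=\frac15$, because $\beta_1$ and $\beta_2$ have disjoint supports and $\mathrm{pm}(\omega_\ell)\ge\frac15$. Under $P^0$ and any policy, the live part of layer $2\ell-1$ has law $\frac13(1-\rho)^{\ell-1}\alpha$. This gives $\kappa=\frac1{36}$. The state law at odd layers does not depend on the policy, which gives $C=4$.

**Step 2: the cost of a wrong action.** At layer $2\ell$, rewarding states have value $R_{2\ell}$. By the bound $1-(1-\rho)^k\ge k\rho/(1+k\rho)$,
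$$R_{2\ell}\ge\tfrac12\min\{H-2\ell+1,\,1/\rho\}\ge R/8.$$
Live states at that layer share an optimal value $U_\ell\le R_{2\ell}$. By (1), factors 1 and 3 have robust value $(1-\rho)U_\ell$, and factor 2 has robust value $(1-\rho)U_\ell+\rho(R_{2\ell}-U_\ell)$.

It follows that $U_\ell\le U_{\ell+1}+\rho R_{2\ell}$. Since $U_T=0$, we get $U_\ell\le\rho(T-\ell)R_{2\ell}\le R_{2\ell}/4$. Thus action $\chi_{\ell j}$ is optimal at $o_j$, and the other action loses
$$\tfrac12\xi\rho(R_{2\ell}-U_\ell)\ge\xi\rho R/32.$$

Let $P^\star$ be the worst-case kernel for $V^\star$ that moves the top mass $\rho$ of each factor to $s_\dagger$, treating ties proportionally. Under $P^\star$ and any policy, a live trajectory stays live over two steps with probability at least $1-3\rho$. So $o_j$ is reached at layer $2\ell-1$ with probability at least
$$\frac13(1-3\rho)^{\ell-1}\cdot\frac{1/2-\rho}m\ge\frac1{48m}.$$
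The robust value of a policy is at most its value under $P^\star$, and $Q_h^\star=r_h+P_h^\star V_{h+1}^\star$. The performance difference identity under $P^\star$ therefore gives
$$\mathrm{SubOpt}(\hat\pi)\ge\frac{\xi\rho R}{32\cdot48\,m}\sum_{\ell,j}\hat\pi_{2\ell-1}(-\chi_{\ell j}\mid o_j). \tag{8}$$

**Step 3: lower bound on the testing error.** Draw the signs uniformly, and draw the $\omega_\ell$ independently from a prior given below. Fix $(\ell,j)$. Reveal all other signs and all $\omega_{\ell'}$ with $\ell'\ne\ell$.

Each trajectory can then be generated from one triple $(J,y,b)$ as in Lemma C.1, with $\theta=1/(2m)$ and $t=\chi_{\ell j}\xi$. The triple is used only if the trajectory is live at layer $2\ell-1$.

- If $J=1$, place the trajectory at $o_j$ and give it the label $(y,ab)$ after action $a$.
- If $J=0$, draw its state from $\alpha$ conditioned on not being $o_j$. Obtain its label by flipping $b$ with the appropriate known probability.

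The rest of the trajectory does not depend on $\chi_{\ell j}$ or $\omega_\ell$.

If $K\le N/160$, use the prior of Lemma C.1 with $\eta=\frac14$, and set $\xi=c\min\{1,\frac NK\sqrt{m/K}\}$ for a small absolute constant $c$. The dataset laws for the two values of $\chi_{\ell j}$ are then within TV distance $\frac12$.

If $K>N/160$, fix any $\omega_\ell$ with $u=\mathbf 1$, and set $\xi=\frac12\min\{1,\sqrt{m/K}\}$. One triple has squared Hellinger distance at most $2\theta\xi^2$, in the normalization of Appendix D. So the TV distance is again at most $\frac12$.

In both cases $\xi\gtrsim\min\{1,(1+S/K)\sqrt{m/K}\}$, and each summand in (8) has expectation at least $\frac14$. Hence $\mathbb E\,\mathrm{SubOpt}\gtrsim T\xi\rho R\gtrsim\xi\rho R^2$. ∎

## Appendix D Proof of Technical Lemmas

Both proofs use Poissonization. Draw i.i.d. pairs $(\tilde w_y,u_y)$, and set $Z=\sum_y\tilde w_y$ and $w=\tilde w/Z$. Give item $y$ a $\mathrm{Poi}(\tilde w_y)$ number of observations. Listed in random order, these form $\mathrm{Poi}(Z)$ samples from the normalized model, and the data of different items are independent.

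We define each prior by conditioning on a good event. The TV distance between the $K$-sample laws is then at most the sum of:

- the TV distance between the unconditioned Poisson data;
- on each side, the probability that the good event fails;
- on each side, the conditional probability of fewer than $K$ samples.

We write $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. It is subadditive over independent coordinates and satisfies $\mathrm{TV}^2\le\mathsf h^2\le\sum(P-P')^2/(P+P')$.

### D.1 Proof of Lemma C.1

Let $a=MK/N\le\frac14$. An item is *heavy* with probability $a$, and then $(\tilde w,u)=(1,0)$. Otherwise $\tilde w=a$ and $u$ is a uniform sign.

The good event is that at most $2aN$ items are heavy. By Chebyshev's inequality it fails with probability at most $1/M$. On it, the light weight is at least $aN/2$ and the heavy weight is at most $2aN$, so $\mathrm{pm}(\omega)\ge\frac15$. We always have $Z\ge MK$, so there are fewer than $K$ samples with probability at most $4/M$. Over both sides these errors total $10/M=\eta$.

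An item shows $k$ observations $(J_1,b_1),\dots,(J_k,b_k)$ with probability
$$\frac{\mathbb P(J_1,\dots,J_k)}{2^kk!}\Big[ae^{-1}+(1-a)e^{-a}a^kG_t\Big],$$
where, with $0^0=1$,
$$G_t=\frac12\sum_{u=\pm1}\prod_{l\le k}(1+t^{J_l}b_lu)=\sum_{I\subseteq[k],\ |I|\text{ even}}t^{\sum_{l\in I}J_l}\prod_{l\in I}b_l.$$
For $k\le1$ we have $G_t=1$. For $k\ge2$, a coefficient of $G_t-G_{t'}$ is at most $2\xi$ in absolute value, and it vanishes unless some $J_l=1$. Parseval's identity, with uniform signs $b$, gives
$$\mathbb E(G_t-G_{t'})^2\le2^{k-1}\cdot4\xi^2\cdot k\theta.$$
Keeping only the heavy term in the denominator, the data of one item satisfy
$$\mathsf h^2\le\sum_{k\ge2}\frac{a^{2k}\,2^{k+1}\xi^2k\theta}{2ae^{-1}k!}=2e\,\xi^2\theta a\,(e^{2a^2}-1)\le12\,\xi^2\theta a^3.$$
Summing over the $N$ items and taking a square root proves the lemma. ∎

### D.2 Proof of Lemma C.2

**The case $u_0=0$.** Apply Lemma C.1 with accuracy $\eta/2$, sample size $\lfloor cN^{2/3}\rfloor$, $\theta=1$, $t=1$ and $t'=0$. Let $\Pi_1$ be its prior, and let $\Pi_0$ be the same prior with $u$ replaced by zero. For small $c$ the TV distance is at most $\eta$.

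**The case $u_0>0$.** Let $r=\lceil2\log_2N\rceil$, $a=1/(4r^2)$ and $\Omega=[a,1]\times[-u_0,u_0]$. Let $\mathcal P$ be the space of polynomials
$$f(x,u)=\sum_{k=0}^{r-1}x^kQ_k(u),\qquad\deg Q_k\le k+1.$$
We first show that
$$|f(a,1)|\le C_0\sup_\Omega|f|,\qquad C_0=4e^{1/u_0}/u_0. \tag{9}$$
Suppose $|f|\le1$ on $\Omega$. Fix $|u|\le u_0$ and let $F=\sup_{x\in[0,1]}|f(x,u)|$. Markov's inequality for polynomials gives $|\partial_x^kf|\le(2r^2)^kF$ on $[0,1]$. Hence $F\le1+2r^2aF$, so $F\le2$ and $|Q_k(u)|\le2(2r^2)^k/k!$.

By the extremal property of Chebyshev polynomials, $|Q_k(1)|\le(2/u_0)^{k+1}\sup_{|u|\le u_0}|Q_k(u)|$. Summing $a^k|Q_k(1)|$ over $k$ proves (9).

By (9) and the Hahn–Banach and Riesz theorems, there is a signed measure $\tau=\tau^+-\tau^-$ on $\Omega$, of norm at most $C_0$, with $\int f\,d\tau=f(a,1)$ for all $f\in\mathcal P$. So $\tau_0=\tau^+$ and $\tau_1=\delta_{(a,1)}+\tau^-$ agree on $\mathcal P$. In particular they have the same total mass $M_0\in[1,1+C_0]$.

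For $i=0,1$, draw $(x,u)$ from the measure $\frac a{M_0x}\tau_i$, with the remaining probability placed at $(0,0)$. Set $\tilde w=rx/(4e)$. The two laws have the same moments $\mathbb E[\tilde w^ku^l]$ for $0\le l\le k\le r$.

Both laws have $\mathbb Ex=a$ and $\mathrm{Var}(x)\le a$, so $\mathbb EZ=N/(16er)$. Under the second law, $(x,u)=(a,1)$ with probability at least $1/M_0$. The good event is that $\frac12\mathbb EZ\le Z\le2\mathbb EZ$ and, for $i=1$, that at least $N/(2M_0)$ items equal $(a,1)$. By Chebyshev's inequality it has probability $1-o(1)$.

On the good event, $\mathrm{pm}(\omega)\ge1/(4M_0)$ for $i=1$, so we may take $\gamma_0=1/(4+4C_0)$. Also, if $K\le\mathbb EZ/4$, there are at least $K$ samples with probability $1-o(1)$.

Finally, an item has sign counts $(n_+,n_-)$, with $n=n_++n_-$, with probability
$$\mathbb E\sum_{j\ge0}\frac{(-\tilde w)^j}{j!}\cdot\frac{\tilde w^n(1+u)^{n_+}(1-u)^{n_-}}{2^nn_+!\,n_-!}.$$
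The terms with $n+j\le r$ agree under the two laws. Since $\tilde w\le r/(4e)$, the absolute values of the remaining terms, summed over all counts, total at most
$$\sum_{k>r}\frac{(2\tilde w)^k}{k!}\le2^{-r}.$$
The Poisson data are therefore within TV distance $N2^{-r}\le1/N$. This proves the lemma for $K\le N/(64er)$ and all large $N$. ∎
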